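\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\Aut}{{\rm Aut}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\cA}{{\cal A}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bk}{{\bf k}}
\newcommand{\bt}{{\bf t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\sse}{\subseteq}
\newcommand{\lu}{\langle}
\newcommand{\pu}{\rangle}
\newcommand{\eoproof}{\hfill $\square$ \vspace{1.5ex}}

\begin{document}

\title{Pan's algorithm is asymptotically optimal\\
for its symmetry group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan's trilinear aggregation algorithm multiplies $n\times n$
matrices, $n$ even, with $n^3/3+O(n^2)$ multiplications, and its
automorphism group contains $S_{n/2}$. We prove that the constant
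$1/3$ cannot be lowered by any complex bilinear algorithm whose
automorphism group contains a copy of $A_{n/2}$, however this copy
acts. For the natural action the same holds over every field. More
generally, for $n/2\leq m\leq n+1$ we find the asymptotic length of
the shortest complex algorithm admitting $A_m$, or $S_m$. It is
$n^3/3+O(n^2)$ if $m\leq n/2+1$, and
$mn^2-m^2n/2+m^3/6+O(n^{5/2})$ otherwise. Thus the leading constant
jumps from $1/3$ to $19/48$ when $m$ passes $n/2+1$.
\end{abstract}

\section{Introduction}

This work concerns the number of multiplications needed by a matrix
multiplication algorithm with a prescribed group of symmetries.

Burichenko \cite{Bur14,Bur15} attached an automorphism group to every
bilinear algorithm, and proposed to look for short algorithms among
the highly symmetric ones. Theorem~1.1 of \cite{Bur15} lists the
groups of the algorithms of Hopcroft, Laderman and Pan. The first two
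groups have orders 12 and 24. Pan's algorithm ${\cal P}_{2m}$ (see
\cite{Pan84}) multiplies matrices of size $n=2m$ with
$(n^3-4n)/3+6n^2$ multiplications, and its group grows with~$n$:
$$ \Aut({\cal P}_{2m})\cong S_m\times Z_2\times S_3\,. $$
We determine how far this example can be improved, either by
shortening the algorithm or by raising the degree of the symmetric
group. (In \cite{Bur15} the proof of the last isomorphism is
postponed to a sequel. Our proofs do not depend on it.)

\subsection{Algorithms and their automorphisms}

Let $K$ be a field and let $X$, $Y$, $Z$ be $n\times n$ matrices of
variables. An {\em algorithm} is a finite set $\cA$ of nonzero
products $f(X)g(Y)h(Z)$ of linear forms whose sum is $\Tr(XYZ)$.
These products are its {\em terms}, and $|\cA|$ is its {\em length}.
This is the tensor form of \cite{Bur15}, with variables written in
place of matrix units.

The form $\Tr(XYZ)$ is preserved by the transformations
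$$ T(a,b,c):(X,Y,Z)\mapsto(aXb^{-1},bYc^{-1},cZa^{-1}),
\qquad a,b,c\in GL_n(K), $$
by the cyclic shift of $X,Y,Z$, and by the transposition
$(X,Y,Z)\mapsto(X^T,Z^T,Y^T)$. Acting on trilinear forms, these maps
generate the full isotropy group
$$ \Gamma\cong PGL_n(K)^3\rtimes S_3\,, $$
see \cite{dG} and \cite[Theorem 4.12]{Bur15}. The group $\Aut(\cA)$
is the stabilizer of the set $\cA$ in~$\Gamma$.

\subsection{Earlier work and the results}

The lower-order terms in the length of Pan's algorithm have been
reduced several times. Pan \cite{Pan82} obtained
$n^3/3+\frac{15}4n^2+O(n)$, and Schwartz and Zwecher \cite{SZ}
lowered the linear term. For later developments of aggregation see
\cite{SB} and the references there. We know of no earlier result
showing that the constant $1/3$ is optimal in some class of
algorithms.

Algorithms with prescribed symmetries are studied in
\cite{CILO,BILR,GM,MP}. In particular, Grochow and Moore \cite{GM}
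construct $S_{n+1}$-invariant algorithms of length $n^3-n+1$. The
closest lower bounds that we know concern $3\times3$ matrices and
particular actions of small groups \cite{Bur22,Yang}.

Pan's construction cuts every matrix into four square blocks, and the
symmetric group renumbers the rows and columns of all the blocks at
once. We begin with this action.

\begin{theorem} \label{th:pan}
Let $K$ be any field, $n=2m$ and $m\geq67$. Suppose that an algorithm
$\cA$ is invariant under $T(a,a,a)$ whenever $a={\rm diag}(P,P)$ and
$P$ is the matrix of an even permutation of degree~$m$. Then
$$ |\cA|\geq16\binom m3=\frac{n(n-2)(n-4)}3\,. $$
\end{theorem}

An abstract group may have many inequivalent embeddings in $\Gamma$,
and one could hope that another embedding admits a shorter algorithm.
Our main theorem covers all embeddings and all larger degrees. Let
$\ell(n,m)$ be the least length of an algorithm over $\bbC$ for
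$n\times n$ matrices whose automorphism group has a subgroup
isomorphic to~$A_m$.

\begin{theorem} \label{th:main}
As $n\to\infty$, uniformly in $m$,
$$ \ell(n,m)=\begin{cases}
\dfrac{n^3}3+O(n^2), & \text{if $n/2\leq m\leq n/2+1$,}\\[2ex]
mn^2-\dfrac{m^2n}2+\dfrac{m^3}6+O(n^{5/2}),
& \text{if $n/2+1<m\leq n+1$.}
\end{cases} $$
The same formula holds with $S_m$ in place of $A_m$.
\end{theorem}

For large $n$ and $m>n+1$ the group $\Gamma$ contains no copy of
$A_m$ (Lemma~\ref{l:embed}). The second expression increases with $m$
and starts at about $\frac{19}{48}n^3$. So Pan's degree $n/2$ can be
raised by one without affecting the leading term, but raising it by
two multiplies that term by $19/16$.

Moreover, an algorithm of nearly Pan's length must carry Pan's
action.

\begin{theorem} \label{th:rigid}
There is an absolute constant $c$ with the following property. Let
$\cA$ be an algorithm over $\bbC$ of length at most
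$\frac{17}{48}n^3-cn^2$, and let $G\leq\Aut(\cA)$ be isomorphic to
$A_m$, where $m\geq n/2$. Then $m\leq n/2+1$, and $G$ is conjugate in
$\Gamma$ to
$$ \{T(\pi(\sigma),\pi(\sigma),\pi(\sigma))\mid\sigma\in A_m\}, $$
where $\pi$ is the sum of two standard $(m-1)$-dimensional
representations and $n-2m+2$ trivial ones. Exactly $16\binom m3$
terms of $\cA$ lie in $G$-orbits of size greater than~$m^2$.
\end{theorem}

\subsection{Remarks}

{\bf Remark 1.} The terms are not assumed to have any special shape.
However, only exact bilinear algorithms are considered, and we do not
determine the coefficient of $n^2$ in Theorem~\ref{th:main}.

{\bf Remark 2.} The lower bound $n^3/3-O(n^2)$ needs a hypothesis on
the degree. For $m=2n/5$, Proposition~\ref{pr:one} gives
$S_m$-invariant algorithms of length $(\frac{124}{375}+o(1))n^3$, and
$\frac{124}{375}<\frac13$. We leave the range $m<n/2$ open.

{\bf Remark 3.} Several ideas below are borrowed. Attaching a small
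set of indices to an object with a short orbit is standard for
symmetric linear programs \cite{Yan} and symmetric circuits
\cite{DW}. The use of linear codes in bilinear complexity goes back
at least to \cite{BD}, and for the substitution method see
\cite{BCS}. In Section~\ref{sec:constr}, the aggregates of two and of
three monomials and the use of matrices with zero row and column sums
are due to Pan \cite{Pan82,Pan84}. Splitting an index into several
coordinates to make cross terms cheap is in the spirit of
\cite{CW,SB}.

{\bf Plan of the paper.} Section~\ref{sec:schemes} treats a local
problem in which no group appears. Its main result is the bound 16 of
Proposition~\ref{pr:16}. Section~\ref{sec:local} reduces invariant
algorithms to this problem and proves Theorem~\ref{th:pan}.
Section~\ref{sec:lower} deals with arbitrary embeddings of~$A_m$.
Section~\ref{sec:constr} contains the matching constructions.

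\section{Three-colour schemes} \label{sec:schemes}

\subsection{Definition of a scheme}

Let $\bk=(k_1,k_2,k_3)$ and $\bt=(t_1,t_2,t_3)$ be triples of
nonnegative integers. We use three {\em colours} $1,2,3$, and put
$$ d_\nu(1)=d_\nu(2)=k_\nu\,,\qquad d_\nu(3)=t_\nu\qquad
(\nu=1,2,3). $$
For distinct colours $a$ and $b$, let $X_{ab}$, $Y_{ab}$, $Z_{ab}$ be
the spaces of matrices of sizes
$$ d_1(a)\times d_2(b),\qquad d_2(a)\times d_3(b),\qquad
d_3(a)\times d_1(b), $$
respectively. These 18 spaces are the {\em blocks}. The nine spaces
$$ X_{[ab]}=X_{ab}\oplus X_{ba}\,,\qquad
Y_{[ab]}=Y_{ab}\oplus Y_{ba}\,,\qquad
Z_{[ab]}=Z_{ab}\oplus Z_{ba} $$
are the {\em cells}. The components of $x\in X_{[ab]}$ are written
$x_{ab}$ and~$x_{ba}$. For $u,v,w\in K^r$ put
$\lu u,v,w\pu=\sum_lu_lv_lw_l$.

A {\em scheme of length $r$} consists of linear maps $\alpha$,
$\beta$, $\gamma$ into $K^r$, defined on the $X$-cells, $Y$-cells and
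$Z$-cells respectively, such that for each of the six orderings
$(a,b,c)$ of the colours
\begin{equation} \label{f:scheme}
\lu\alpha x,\beta y,\gamma z\pu=\Tr(x_{ab}y_{bc}z_{ca})
\end{equation}
for all $x\in X_{[ab]}$, $y\in Y_{[bc]}$, $z\in Z_{[ca]}$. Nothing is
required on the other 21 triples of cells. The coordinates of the
three maps are denoted by $\alpha_l,\beta_l,\gamma_l$, and the least
length of a scheme by $\rho(\bk;\bt)$.

The cyclic shift and the transposition take schemes to schemes. Hence
$\rho(\bk;\bt)$ does not change when the entries of $\bk$ and $\bt$
are permuted simultaneously. We may also interchange the colours 1
and 2, and if $\bk=\bt$ we may permute all three colours. A scheme
remains a scheme if we add zero coordinates or extend the field. So
{\em in this section we assume that $K$ is infinite}.

The {\em support} of a vector, or of a subspace, in $K^r$ is the set
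of coordinates that do not vanish on it. Every subspace contains a
vector with the same support. We shall often use Sylvester's
inequality in the following form.
\begin{quote}
(S) {\em If $B,C\sse K^s$ are subspaces and $w\in K^s$ has no zero
coordinates, then the bilinear form $\lu w,\cdot,\cdot\pu$ on
$B\times C$ has rank at least $\dim B+\dim C-s$.}
\end{quote}

\subsection{Three estimates}

\begin{lemma} \label{l:inj}
If $(a,b,c)$ is an ordering and $d_3(c)>0$, then $\alpha$ is
injective on $X_{[ab]}$. The corresponding statements hold for
$\beta$ and~$\gamma$. In particular,
$\rho(\bk;\bt)\geq k_1t_2+t_1k_2$ if $k_3>0$.
\end{lemma}
{\em Proof.} Let $\alpha x=0$. The products $y_{bc}z_{ca}$ span the
space of all $d_2(b)\times d_1(a)$ matrices, so (\ref{f:scheme})
gives $x_{ab}=0$. The ordering $(b,a,c)$ gives $x_{ba}=0$. For the
last statement take the cell $X_{[13]}$. \eoproof

\begin{lemma} \label{l:pencil}
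If $k_1=k_2$, then $\rho(\bk;\bt)\geq\frac32k_1t_3$.
\end{lemma}
{\em Proof.} Put $h=k_1t_3$, and take a scheme of length~$r$. Let $u$
and $v$ be the images under $\alpha$ of the identity matrices of
$X_{12}$ and $X_{21}$, respectively. Let $S$ be the support of $v$,
and $s=|S|$. For the ordering $(2,1,3)$ the form
$\lu v,\cdot,\cdot\pu$ has rank $h$, whence $s\geq h$.

On $B\times C$, where $B=\beta(Y_{[23]})$ and $C=\gamma(Z_{[31]})$,
the form $\lu v,\cdot,\cdot\pu$ vanishes and $\lu u,\cdot,\cdot\pu$
has rank~$h$. By (S), one of the projections of $B$ and $C$ to $K^S$
has dimension at most $s/2$. So the coordinates in $S$ contribute
rank at most $s/2$ to $\lu u,\cdot,\cdot\pu$, and the others
contribute at most $r-s$. Thus $h\leq r-s/2\leq r-h/2$. \eoproof

\begin{lemma} \label{l:3t}
$\rho((1,1,1);(t,t,t))\geq3t$.
\end{lemma}
{\em Proof.} Take a scheme of length~$r$. Let $D$ be the complement
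of the support of $\alpha(X_{[12]})$, and choose $x^0\in X_{[12]}$
such that $\alpha x^0$ vanishes only on~$D$. Each of the four cells
$$ Y_{[23]},\quad Z_{[13]},\quad Y_{[13]},\quad Z_{[23]} $$
has dimension $2t$ and is mapped injectively. For such a cell $W$,
let $W^D$ be the subspace of elements whose image is supported
in~$D$. When the coordinates in $D$ are deleted, the image of $W$ has
dimension $2t-\dim W^D$.

For each of the orderings $(1,2,3)$ and $(2,1,3)$ the form
$\lu\alpha x^0,\cdot,\cdot\pu$ has rank at most~$t$. Applying (S) to
both and adding, we get
$$ 2t\geq8t-\sum_W\dim W^D-2(r-|D|). $$
It remains to show that $\sum_W\dim W^D\leq2|D|$. As the colours 1
and 2 can be interchanged, it is enough to prove that
\begin{equation} \label{f:D}
\dim Y_{[23]}^D+\dim Z_{[23]}^D\leq|D|.
\end{equation}

Let $y\in Y_{[23]}^D$ and $z\in Z_{[23]}^D$. Since $\alpha(X_{[12]})$
vanishes on $D$, the orderings $(1,2,3)$ and $(2,1,3)$ give
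$y_{23}=0$ and $z_{32}=0$. Let $y^0\in Y_{12}$ and $z^0\in Z_{21}$ be
the $1\times1$ identity matrices, and define $w\in K^r$ by
$$ w_l=\beta_l(y)\gamma_l(z^0)+\beta_l(y^0)\gamma_l(z). $$
This vector is supported in~$D$. For $x\in X_{[13]}$ the orderings
$(1,3,2)$ and $(3,1,2)$ give
$$ \sum_l\alpha_l(x)w_l=x_{13}y_{32}+z_{23}x_{31}\,. $$
So $w$ determines $y_{32}$ and $z_{23}$. The linear map
$(y,z)\mapsto w$ is therefore injective, which proves~(\ref{f:D}).
\eoproof

\subsection{Small blocks}

\begin{lemma} \label{l:45}
(a) If $\bk=(2,1,1)$, then $\rho(\bk;\bk)\geq5$.

(b) If $\bk=(1,1,1)$, then $\rho(\bk;\bk)\geq4$.
\end{lemma}
{\em Proof.} (a) In a scheme of length 4 the cells $X_{[12]}$ and
$Z_{[31]}$ would be mapped onto $K^4$, by Lemma~\ref{l:inj}. For
$y\in Y_{32}$ the ordering $(1,2,3)$ would then give $\beta y=0$,
contrary to the same lemma.

(b) Suppose that there is a scheme of length~3. Each cell has two
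variables, and by Lemma~\ref{l:inj} its three forms span a space of
dimension~2. Write $\sim$ for equality up to a nonzero scalar. For a
given ordering $(a,b,c)$, equation (\ref{f:scheme}) reads
$$ \tau_1+\tau_2+\tau_3=\mu,\qquad\text{where }
\tau_l=\alpha_l\beta_l\gamma_l\,,\quad\mu=x_{ab}y_{bc}z_{ca}\,, $$
the forms being restricted to the three cells of the ordering. We
claim that one of the following holds:
\begin{itemize}
\item[(i)] one $\tau_l$ equals $\mu$, and the other two are zero;
\item[(ii)] exactly two $\tau_l$ are nonzero, the remaining one has a
zero factor in some cell, and in the other two cells both nonzero
$\tau_l$ have the same factors as $\mu$, up to scalars;
\item[(iii)] one $\tau_l$ equals $\mu$, and the other two are nonzero
and cancel.
\end{itemize}

Indeed, let $\tau_1,\tau_2\ne0$ and, say, $\alpha_3=0$. Then
$\alpha_1,\alpha_2$ are independent, so
$\beta_1\gamma_1\sim\beta_2\gamma_2\sim y_{bc}z_{ca}$, which is~(ii).
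Next let all $\tau_l$ be nonzero. Putting $x_{ab}=0$, $x_{ba}=1$, we
obtain a nontrivial relation among the $\beta_l\gamma_l$. Three
dependent, pairwise non-proportional products of this kind have a
common factor, which the spanning condition forbids. So we may assume
$\beta_1\gamma_1\sim\beta_2\gamma_2$. Then
$\mu=\alpha'\beta_1\gamma_1+\alpha_3\beta_3\gamma_3$, where
$\beta_1,\beta_3$ are independent and so are $\gamma_1,\gamma_3$.
This forces $\alpha'=0$, which is~(iii).

We now exclude (ii). By symmetry we may assume that it holds for
$(1,2,3)$, with
$$ \alpha_3=0\text{ on }X_{[12]}\,,\quad
\beta_1\sim\beta_2\sim y_{23}\text{ on }Y_{[23]}\,,\quad
\gamma_1\sim\gamma_2\sim z_{31}\text{ on }Z_{[13]}\,. $$
Put $y_{23}=0$ in the equation for $(1,3,2)$, and $z_{31}=0$ in that
for $(3,2,1)$. In both only $\tau_3$ survives. Hence, on the
respective cells,
$$ \alpha_3\sim x_{13}\,,\quad\gamma_3\sim z_{21}\,,\quad
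\alpha_3\sim x_{32}\,,\quad\beta_3\sim y_{21}\,. $$
The form $\beta_3$ on $Y_{[13]}$ and the form $\gamma_3$ on
$Z_{[23]}$ are not both zero. Otherwise, for the ordering $(2,1,3)$,
the first two forms would be independent in all three cells, and
$\tau_1+\tau_2$ would not be a monomial. The transposition, combined
with the interchange of colours 1 and 2, preserves our assumptions
and exchanges these two cells. So assume that $\beta_3\ne0$ on
$Y_{[13]}$.

For the ordering $(2,3,1)$ we have $\mu=x_{23}y_{31}z_{12}$ and
$\tau_3\sim x_{32}\beta_3z_{21}\ne0$. These have at most one common
factor. So (iii) holds with, say, $\tau_1=\mu$ and $\tau_2=-\tau_3$.
Thus $\gamma_1\sim z_{12}$ and $\gamma_2\sim z_{21}$ on $Z_{[12]}$.
Now put $x_{13}=0$ in the equation for $(1,3,2)$. Both $\mu$ and
$\tau_3$ vanish, while $\beta_1\gamma_1$ and $\beta_2\gamma_2$ are
independent. So $\alpha_1$ and $\alpha_2$ vanish too. All three forms
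on $X_{[13]}$ are then multiples of $x_{13}$, a contradiction.

Thus for every ordering there is an index $l$ with $\tau_l=\mu$. An
even and an odd ordering always share a cell, and their monomials use
different variables of that cell. So one index cannot serve orderings
of both parities. As there are only three indices, we may assume that
$\tau_1=\mu$ for all three even orderings. For an odd ordering,
$\tau_1$ is then nonzero and has no common factor with $\mu$, so
$\{\tau_2,\tau_3\}=\{\mu,-\tau_1\}$. Every cell belongs to an odd
ordering. Hence the second and third forms are independent in every
cell. But then $\tau_2+\tau_3\ne0$ for an even ordering, contrary to
$\tau_1=\mu$. \eoproof

\subsection{Blocks of size $2\times2$}

We need two known theorems. The first says that, over any field,
$\Tr(xyz)$ for $2\times2$ matrices is not a sum of fewer than 7
products \cite{Win}.

The second is the matroid union theorem (see \cite[\S11.3]{Oxley}),
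which we state for three subspaces $C_1,C_2,C_3\sse K^L$, where $L$
is a finite set. For $F\sse L$ let $j_\nu(F)$ be the dimension of the
projection of $C_\nu$ to~$K^F$. Call $I\sse L$ {\em removable} if
$I=I_1\cup I_2\cup I_3$ with $j_\nu(I_\nu)=|I_\nu|$ for each~$\nu$.
Then
\begin{equation} \label{f:union}
\max_{I\text{ removable}}|I|=\min_{F\sse L}
\bigl(|L\setminus F|+j_1(F)+j_2(F)+j_3(F)\bigr).
\end{equation}

\begin{prop} \label{pr:16}
If $\bk=(2,2,2)$, then $\rho(\bk;\bk)\geq16$.
\end{prop}
{\em Proof.} Suppose that there is a scheme of length 15, and put
$L=\{1,\ldots,15\}$. The image of each block is a 4-dimensional
subspace of $K^L$ with the following properties:
\begin{itemize}
\item[(A)] its nonzero vectors have at least two nonzero coordinates;
\item[(B)] each of its subspaces of codimension $j$ has support of
size at least $7-2j$.
\end{itemize}
It is enough to check this for an $X$-block. For $x\ne0$ the bilinear
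form $\Tr(xyz)$ in $y,z$ has rank at least 2, which gives~(A). A
subspace of codimension $j$ in the block has a complement spanned by
$j$ matrix units $e$, and each $\Tr(eyz)$ is a sum of two products.
So, if the support has size $s$, then $\Tr(xyz)$ is a sum of $s+2j$
products. This gives~(B).

Fix an ordering $(a,b,c)$. Three blocks of its cells do not occur on
the right of~(\ref{f:scheme}). Denote their images by
$$ C_1=\alpha(X_{ba}),\qquad C_2=\beta(Y_{cb}),\qquad
C_3=\gamma(Z_{ac}). $$
Then $\lu C_1,C_2,C_3\pu=0$.

{\em Step 1. A removable set has at most $8$ elements.}
Let $I=I_1\cup I_2\cup I_3$ be removable. The forms $\alpha_l$,
$l\in I_1$, are independent on $X_{ba}$. So there is a linear map
$\varphi_1:X_{ab}\to X_{ba}$ with $\alpha_l(x+\varphi_1x)=0$ for all
$l\in I_1$ and $x\in X_{ab}$. Choose $\varphi_2:Y_{bc}\to Y_{cb}$ and
$\varphi_3:Z_{ca}\to Z_{ac}$ in the same way. By (\ref{f:scheme}),
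\begin{equation} \label{f:subst}
\Tr(xyz)=\sum_{l\notin I}\alpha_l(x+\varphi_1x)\,
\beta_l(y+\varphi_2y)\,\gamma_l(z+\varphi_3z)
\end{equation}
for $x\in X_{ab}$, $y\in Y_{bc}$, $z\in Z_{ca}$. Hence
$15-|I|\geq7$.

{\em Step 2. The spaces $C_1,C_2,C_3$ have the same support $S$. It
has $8$ elements and is removable.}
Let $F$ attain the minimum in (\ref{f:union}). Put $S=L\setminus F$,
$s=|S|$ and $j_\nu=j_\nu(F)$. By Step~1,
\begin{equation} \label{f:8}
s+j_1+j_2+j_3\leq8.
\end{equation}
The three spaces play the same role in this step, so assume that
$j_3$ is the largest of the~$j_\nu$. Let $C'_\nu\sse C_\nu$ be the
subspace of vectors vanishing on~$F$. Its dimension is $4-j_\nu$.
Choose $w\in C'_3$ with the same support as $C'_3$, and let $e$ be
the number of zero coordinates of $w$ in~$S$. By (B) and (\ref{f:8}),
$$ e\leq s-7+2j_3\leq j_3+1. $$

Suppose that $e\geq1$. By (A), the vectors of $C'_1$ supported on
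these $e$ coordinates form a proper subspace of~$K^e$. So deleting
these coordinates lowers $\dim C'_1$ by at most $e-1$, and the same
holds for~$C'_2$. Applying (S) on the support of $w$, we get
$$ (4-j_1)+(4-j_2)-2(e-1)\leq s-e. $$
Together with (\ref{f:8}) this gives $e\geq j_3+2$, a contradiction.

So $e=0$, and (S) gives $8-j_1-j_2\leq s$. Comparing with
(\ref{f:8}), we find $j_3=0$. Hence all $j_\nu$ are zero, $s=8$, and
$C_3$ has support~$S$. Since the $j_\nu$ are equal, the argument
applies to $C_1$ and $C_2$ as well. By (\ref{f:union}) there is a
removable set of size~8. It lies in $S$, so it equals~$S$.

{\em Step 3. The contradiction.}
Take $I=S$ in (\ref{f:subst}). There are 7 summands, so none of them
is zero. For $l\notin S$ the form $\alpha_l$ vanishes on $X_{ba}$,
and therefore it does not vanish on~$X_{ab}$. Thus the support of
$\alpha(X_{ab})$ contains $L\setminus S$. By Step~2, applied to the
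ordering $(b,a,c)$, this support has 8 elements. So it meets $S$ in
exactly one element~$l$.

Now let $x\in X_{ab}$, $y\in Y_{cb}$, $z\in Z_{ac}$. The right side
of (\ref{f:scheme}) is zero. The left side is
$\alpha_l(x)\beta_l(y)\gamma_l(z)$, a product of three nonzero forms.
This is impossible. \eoproof

\section{From invariant algorithms to schemes} \label{sec:local}

Let $A_m$ permute the basis $e_1,\ldots,e_m$ of~$K^m$. Let $V$ be
either $K^m$ or, when $K=\bbC$, the hyperplane of vectors with zero
sum. In both cases the dot product is invariant and nondegenerate
on~$V$. Suppose that the three modules
\begin{equation} \label{f:U}
U_\nu=(V\ot K^{k_\nu})\oplus K^{t_\nu}\qquad(\nu=1,2,3)
\end{equation}
have dimension $n$, where $A_m$ acts trivially on $K^{k_\nu}$
and~$K^{t_\nu}$. Using dot products, regard $X$, $Y$, $Z$ as elements
of $U_1\ot U_2$, $U_2\ot U_3$, $U_3\ot U_1$. This gives an action of
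$A_m$ by transformations $T(a,b,c)$, which we call an action {\em of
type} $(\bk;\bt)$.

{\em Until the proof of Theorem~\ref{th:pan} below, we assume that
$m\geq20$, that $\cA$ is invariant under such an action, and that
$|\cA|<\binom m4$.}

\subsection{Carriers of terms}

Let $A_{(\Delta)}$ denote the pointwise stabilizer in $A_m$ of a set
$\Delta\sse\{1,\ldots,m\}$. By \cite[Theorem 5.2A]{DM}, for $m\geq20$
a subgroup of index less than $\binom m4$ lies between $A_{(\Delta)}$
and the setwise stabilizer of $\Delta$, for some $\Delta$ with
$|\Delta|\leq3$. This set is unique, being the complement of the
largest orbit of the subgroup.

Apply this to the stabilizer of a term $fgh\in\cA$, and call $\Delta$
the {\em carrier} of the term. The factors of a term are unique up to
scalars, and $A_{(\Delta)}$ has no nontrivial linear characters. So
$A_{(\Delta)}$ fixes each of $f$, $g$ and~$h$.

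Carriers are permuted together with the terms. Hence the number $N_s$
of terms with a given carrier of size $s$ depends only on $s$, and
\begin{equation} \label{f:count}
|\cA|=N_0+N_1m+N_2\binom m2+N_3\binom m3.
\end{equation}

\begin{lemma} \label{l:vanish}
Let $\psi$ be a linear form on $V$ fixed by $A_{(\Sigma)}$, where
$|\Sigma|\leq5$. Then $\psi(e_p-e_q)=0$ for all $p,q\notin\Sigma$.
\end{lemma}
{\em Proof.} By double transitivity, $\psi(e_p-e_q)$ has the same
value $\lambda$ for all ordered pairs of distinct points
outside~$\Sigma$. The identity $e_p-e_q=(e_p-e_u)+(e_u-e_q)$ gives
$\lambda=2\lambda$. \eoproof

\subsection{Restriction to test matrices}

\begin{prop} \label{pr:local}
The following inequalities hold:

(1) $N_3\geq\rho(\bk;\bk)$;

(2) $N_2+455N_3\geq\rho(\bk;\bt)$;

(3) $N_1+455(N_2+N_3)\geq t_2t_3$, provided that $k_1>0$.
\end{prop}
{\em Proof.} For $a=1,2,3$ put
$$ \xi_a=e_a-e_{a+3}\,,\qquad\eta_a=e_a-e_{a+6}\,,\qquad
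\zeta_a=e_a-e_{a+9}\,. $$
Then
$\xi_a\cdot\eta_b=\eta_a\cdot\zeta_b=\zeta_a\cdot\xi_b=\delta_{ab}$.

(1) Embed the block $X_{ab}=K^{k_1}\ot K^{k_2}$ in $U_1\ot U_2$ by
$$ u\ot v\mapsto(\xi_a\ot u)\ot(\xi_b\ot v). $$
Embed $Y_{ab}$ and $Z_{ab}$ in the same way, using $\eta$ and $\zeta$
respectively. On $X_{[ab]}\times Y_{[bc]}\times Z_{[ca]}$ the form
$\Tr(XYZ)$ becomes $\Tr(x_{ab}y_{bc}z_{ca})$. So the restrictions of
the terms of $\cA$ form a scheme. We may discard every term that
vanishes on the triples of cells of all six orderings.

Let $fgh$ have carrier~$\Delta$. If $\Delta$ misses $\{a,a+3\}$, then
$f$ vanishes on $X_{[ab]}$, by Lemma~\ref{l:vanish} with
$\Sigma=\Delta\cup\{b,b+3\}$. The same holds for $g$ and $h$, with
the pairs $\{a,a+6\}$ and $\{a,a+9\}$. Each colour $a$ occurs in two
of the three cells of an ordering. So, for a term that is not
discarded,
\begin{equation} \label{f:meet}
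\text{$\Delta$ contains either $a$, or two of $a+3$, $a+6$, $a+9$.}
\end{equation}
This holds for $a=1,2,3$, and $|\Delta|\leq3$. Hence
$\Delta=\{1,2,3\}$, and at most $N_3$ terms remain.

(2) Use the same embeddings for the colours 1 and 2, but let colour 3
correspond to the summands $K^{t_\nu}$ in~(\ref{f:U}). We obtain a
scheme with parameters $(\bk;\bt)$. Now (\ref{f:meet}) holds for
$a=1,2$, so a remaining term has $\Delta=\{1,2\}$ or $|\Delta|=3$.

The group $H=A_{(\{1,\ldots,12\})}$ fixes all the embedded matrices.
So the terms of one $H$-orbit have the same restriction, and they can
be replaced by a multiple of one of them. Every $H$-orbit contains a
term with carrier in $\{1,\ldots,15\}$. Thus the terms with
$|\Delta|=3$ contribute at most $\binom{15}3N_3=455N_3$ products.

(3) Let $u$ be the first basis vector of $K^{k_1}$. Restrict to
$$ X=(\xi_1\ot u)\ot v,\qquad Y\in K^{t_2}\ot K^{t_3},\qquad
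Z=w\ot(\zeta_1\ot u), $$
where $v\in K^{t_2}$ and $w\in K^{t_3}$. Then $\Tr(XYZ)=v^TYw$. In
any decomposition of this form the factors depending on $Y$ span all
$t_2t_3$ entries of~$Y$. By Lemma~\ref{l:vanish}, the carrier of a
term with nonzero restriction meets both $\{1,4\}$ and $\{1,10\}$. So
it is $\{1\}$ or has at least two elements. Merge the terms of the
latter kind along $H$-orbits, as in~(2). \eoproof

{\em Proof of Theorem~\ref{th:pan}.} The action has type
$((2,2,2);(0,0,0))$, with $V=K^m$. Suppose that $|\cA|<16\binom m3$.
Since $m\geq67$, we have $16\binom m3\leq\binom m4$, so this section
applies. Propositions \ref{pr:local} and \ref{pr:16} give
$N_3\geq16$, contrary to~(\ref{f:count}). \eoproof

\section{Arbitrary actions of $A_m$} \label{sec:lower}

From now on $K=\bbC$, and $V\subset\bbC^m$ is the hyperplane of
vectors with zero sum. In this section $n$ is large and $m\geq n/2$.

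\subsection{The possible embeddings}

\begin{lemma} \label{l:embed}
A subgroup of $\Gamma$ isomorphic to $A_m$ is conjugate to the image
of an action of type $(\bk;\bt)$, where
$$ 2\geq k_1\geq k_2\geq k_3\,,\qquad k_1>0,\qquad
t_\nu=n-k_\nu(m-1). $$
In particular, $m\leq n+1$.
\end{lemma}
{\em Proof.} The group is simple, so it lies in $PGL_n(\bbC)^3$ and
is given by three projective representations of degree $n\leq2m$. By
Schur's results (see \cite{HH}), for $m\geq8$ a projective
representation of $A_m$ that does not lift to a linear one has degree
at least $2^{\lfloor(m-2)/2\rfloor}$. So all three lift.

For $m\geq9$, an irreducible representation of $S_m$ other than the
trivial one, $V$, and their twists by the sign has degree at least
$m(m-3)/2$, see \cite{Ras}. On restriction to $A_m$ it stays
irreducible or splits into two halves of equal degree. For large $m$
we have $m(m-3)/4>2m$ and $3(m-1)>2m$. Hence our three
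representations have the form (\ref{f:U}) with $k_\nu\leq2$, and they
are not all trivial. Since they are self-dual, conjugation by the
cyclic shift and the transposition permutes the $k_\nu$ arbitrarily.
\eoproof

\subsection{Comparison of the types}

Let $\cA$ be invariant under an action as in Lemma~\ref{l:embed}. We
may assume that $|\cA|\leq n^3$. Then $|\cA|\leq8m^3<\binom m4$, and
(\ref{f:count}) gives $N_3=O(1)$ and $N_2=O(n)$. By (\ref{f:count})
and Proposition~\ref{pr:local},
\begin{equation} \label{f:master}
|\cA|\geq\rho(\bk;\bk)\frac{m^3}6+\rho(\bk;\bt)\frac{m^2}2
+t_2t_3m-O(n^2).
\end{equation}
Put
\begin{equation} \label{f:Phi}
\Phi(n,m)=mn^2-\frac{m^2n}2+\frac{m^3}6
=\frac23m^3+\frac32m^2(n-m)+m(n-m)^2.
\end{equation}

First let $k_1=1$. Lemmas \ref{l:pencil}, \ref{l:3t} and
\ref{l:45}(b) give the lower bounds in the following table. Its last
column is the resulting main term of~(\ref{f:master}).
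\begin{center}
\begin{tabular}{|c||c|c|c||c|}
\hline
$\bk$ & $\rho(\bk;\bk)$ & $\rho(\bk;\bt)$ & $t_2t_3$ & total\\
\hline\hline
$(1,0,0)$ & 0 & 0 & $n^2$ & $mn^2$\\
$(1,1,0)$ & 0 & $3n/2$ & $(n-m)n$ & $mn^2-m^2n/4$\\
$(1,1,1)$ & 4 & $3(n-m+1)$ & $(n-m+1)^2$ & $\Phi(n,m)$\\
\hline
\end{tabular}
\end{center}
As $m\leq n+1\leq3n/2$, all three totals are at least $\Phi(n,m)$.
The derivative of $\Phi$ in $m$ is $n^2-mn+m^2/2>0$, whence
$\Phi(n,m)\geq\Phi(n,n/2)=\frac{19}{48}n^3$.

Next let $k_1=2$. This is possible only for $m\leq n/2+1$. Then
$t_\nu=(2-k_\nu)m+O(1)$ and $m^3=n^3/8+O(n^2)$. In the next table we
omit errors $O(1)$ in $\rho(\bk;\bt)$ and $O(n)$ in~$t_2t_3$.
\begin{center}
\begin{tabular}{|c||c|c|c||c|l|}
\hline
$\bk$ & $\rho(\bk;\bk)$ & $\rho(\bk;\bt)$ & $t_2t_3$ & total
& reason\\
\hline\hline
$(2,0,0)$ & 0 & 0 & $4m^2$ & $4m^3$ & \\
$(2,1,0)$ & 0 & $4m$ & $2m^2$ & $4m^3$ & Lemma \ref{l:inj}\\
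$(2,1,1)$ & 5 & $2m$ & $m^2$ & $17m^3/6$
& Lemmas \ref{l:45}(a), \ref{l:inj}\\
$(2,2,0)$ & 0 & $6m$ & 0 & $3m^3$ & Lemma \ref{l:pencil}\\
$(2,2,1)$ & 8 & $3m$ & 0 & $17m^3/6$
& Lemmas \ref{l:inj}, \ref{l:pencil}\\
$(2,2,2)$ & 16 & 0 & 0 & $16m^3/6$ & Proposition \ref{pr:16}\\
\hline
\end{tabular}
\end{center}
(In the second row Lemma~\ref{l:inj} is used in the shifted form
$\rho(\bk;\bt)\geq k_3t_1+t_3k_1$, valid for $k_2>0$.)

So $|\cA|\geq n^3/3-O(n^2)$ in all cases. If $m>n/2+1$, only the
first table applies, and $|\cA|\geq\Phi(n,m)-O(n^2)$.

Moreover, the tables and (\ref{f:count}) show that
$|\cA|\geq\frac{17}{48}n^3-O(n^2)$ unless $\bk=(2,2,2)$ and $N_3=16$.
The orbit of a term has size at least $\binom m3>m^2$ if its carrier
has three elements, and at most $m(m-1)$ otherwise. Finally, for
bounded $n$ the hypothesis of Theorem~\ref{th:rigid} cannot hold once
$c$ is large.

\medskip
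{\em This proves Theorem~\ref{th:rigid} and the lower bounds in
Theorem~\ref{th:main}.}

\section{Construction of invariant algorithms} \label{sec:constr}

We shall write $\Tr(XYZ)$ as the sum of an $S_m$-invariant family of
products, in which repetitions are allowed. Adding up proportional
products and dropping zeros turns such a family into an invariant
algorithm, and does not increase its length. The group $S_m$ acts
faithfully on the projective space of $V$, so it embeds in the
automorphism group of this algorithm.

\subsection{Pan's identity}

Identify the endomorphisms of $V$ with the $m\times m$ matrices whose
rows and columns have zero sums. For three triples
$a=(a^1,a^2,a^3)$, $b$, $c$ of such matrices put
$$ P(a,b,c)=\sum_{i,j,l=1}^m(a^1_{ij}+a^2_{jl}+a^3_{li})
(b^1_{jl}+b^2_{li}+b^3_{ij})(c^1_{li}+c^2_{ij}+c^3_{jl}). $$
Expand the brackets. A monomial in which some index occurs only once
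sums to zero. The three monomials in which some index does not occur
give an invariant family of $3m^2$ products. Write $\equiv$ for
equality up to an invariant family of $O(m^2)$ products. The six
remaining monomials give
\begin{equation} \label{f:P}
\begin{split}
P(a,b,c)\equiv{}&\Tr(a^1b^1c^1)+\Tr(a^2b^2c^2)+\Tr(a^3b^3c^3)\\
&+\Tr(a^1c^3b^2)+\Tr(a^2c^1b^3)+\Tr(a^3c^2b^1).
\end{split}
\end{equation}

The next construction is essentially that of \cite{Pan82}. We include
it to exhibit its symmetry.

\begin{prop} \label{pr:two}
If $2m-2\leq n\leq2m$, then there is an $S_m$-invariant algorithm of
length at most $n^3/3+O(n^2)$.
\end{prop}
{\em Proof.} Take $U_\nu=V\oplus V\oplus\bbC^t$, where
$t=n-2m+2\leq2$. The monomials of $\Tr(XYZ)$ with an index in the
last summand form an invariant family of size $O(n^2)$. So we may
assume $t=0$.

Write $X^{pq}$, where $p,q\in\{0,1\}$, for the blocks of $X$, and
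similarly for $Y$ and~$Z$. Put
$$ E_{pqs}=\Tr(X^{pq}Y^{qs}Z^{sp}),\qquad
W_{pq}=\Tr(X^{pq}Z^{pq}Y^{pq}). $$
Let $q=1-p$. Let $P_p$ be the sum $P(a,b,c)$ with $a^\nu=X^{pp}$,
$b^\nu=Y^{pp}$, $c^\nu=Z^{pp}$ for all $\nu$, and let $P'_p$ be the
sum with
$$ a=(-X^{pp},X^{qp},X^{pq}),\quad b=(-Y^{pq},Y^{pp},Y^{qp}),\quad
c=(Z^{qp},Z^{pq},Z^{pp}). $$
By (\ref{f:P}),
$$ \tfrac13P_p\equiv E_{ppp}+W_{pp}\,,\qquad
P'_p\equiv E_{ppq}+E_{qpp}+E_{pqp}-W_{pp}+W_{qp}-W_{pq}\,. $$
Hence $\Tr(XYZ)\equiv\frac13(P_0+P_1)+P'_0+P'_1$. The summand of
$P_p$ does not change under a cyclic shift of $(i,j,l)$, so $P_p$
needs only $m^3/3+O(m)$ products. The total is
$\frac83m^3+O(m^2)=n^3/3+O(n^2)$. \eoproof

\subsection{Groups of larger degree}

\begin{prop} \label{pr:one}
If $5\leq m\leq n+1$, then there is an $S_m$-invariant algorithm of
length at most $\Phi(n,m)+O(n^{5/2})$.
\end{prop}
{\em Proof.} Take $U_\nu=V\oplus\bbC^t$, where $t=n-m+1$. Index the
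rows and columns by the disjoint union of $I=\{1,\ldots,m\}$ and a
set $J$ of size~$t$. In each row and each column of $X$, $Y$, $Z$,
the entries indexed by $I$ have zero sum. Below $i,j\in I$ and
$p,q\in J$. Write
$$ \Tr(XYZ)=F_3+F_2+F_1+F_0\,, $$
where $F_s$ is the sum of the monomials $x_{uv}y_{vw}z_{wu}$ with
exactly $s$ of $u,v,w$ in~$I$. We treat the four parts separately.

{\em The part $F_3$.} Let $x,y,z$ be the $I\times I$ submatrices, let
$W=\Tr(xzy)$, and let $\eps$ be a primitive cube root of unity. By
(\ref{f:P}),
\begin{align*}
P\bigl((x,x,x),(y,y,y),(z,z,z)\bigr)&\equiv3F_3+3W,\\
P\bigl((x,x,x),(y,\eps y,\eps^2y),(z,\eps^2z,\eps z)\bigr)
&\equiv3F_3+3\eps^2W.
\end{align*}
In both sums the summand does not change under the shift
$(i,j,l)\mapsto(j,l,i)$. (In the second, its three factors are
multiplied by $1$, $\eps^2$ and~$\eps$.) Eliminating $W$, we express
$F_3$ by $\frac23m^3+O(m^2)$ products.

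{\em The part $F_2$.} Put $B_x(p)=\sum_{i,j}x_{ij}y_{jp}z_{pi}$, and
define $B_y(p)$ and $B_z(p)$ by the cyclic shifts of the letters
$x,y,z$. Then $F_2=\sum_p(B_x(p)+B_y(p)+B_z(p))$. The zero sums give
$$ \sum_{i,j}(x_{ij}+x_{qi})(y_{jp}+y_{ij})(z_{pi}+z_{jq})
=B_x(p)+B_y(q)+\sum_{i,j}x_{ij}y_{ij}(z_{pi}+z_{jq}). $$
Divide $J$ into disjoint pairs $(p,q)$, and add this identity and its
two cyclic shifts over all the pairs. The left sides contain at most
$\frac32m^2t$ products. In the last sum on the right, the summation
over the pairs can be done inside the bracket. So all the corrections
together need $3m^2$ products. If $t$ is odd, the unpaired index
needs $3m^2$ more. The total is at most $\frac32m^2t+6m^2$.

{\em The part $F_1$.} By adding zero rows and columns, assume that
$J=Q^2$, where $|Q|=\lceil\sqrt t\,\rceil$. For $\lambda\in Q^4$ put
\begin{align*}
p_1&=(\lambda_1,\lambda_2), & p_2&=(\lambda_1,\lambda_3), &
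p_3&=(\lambda_1,\lambda_4),\\
q_1&=(\lambda_3,\lambda_4), & q_2&=(\lambda_2,\lambda_4), &
q_3&=(\lambda_2,\lambda_3).
\end{align*}
Each map $\lambda\mapsto(p_\nu,q_\nu)$ is a bijection onto
$J\times J$. On the other hand, two of these six indices with
different subscripts involve only three coordinates of~$\lambda$.
Consider
$$ \sum_{i,\lambda}(x_{p_1q_1}+x_{ip_2}+x_{q_3i})
(y_{q_1i}+y_{p_2q_2}+y_{ip_3})(z_{ip_1}+z_{q_2i}+z_{p_3q_3}). $$
The three monomials that take the same position in all three brackets
sum to~$F_1$. The other 24 monomials are of three kinds.
\begin{itemize}
\item One of them, $x_{p_1q_1}y_{p_2q_2}z_{p_3q_3}$, does not
contain~$i$. Its sum needs $|Q|^4$ products.
\item Those containing $i$ exactly once sum to zero.
\item Each of the rest has two variables that contain $i$ and occupy
different positions in their brackets. These two variables do not
depend on some coordinate of~$\lambda$. Summing over that coordinate
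inside the third factor leaves $m|Q|^3$ products.
\end{itemize}
So $F_1$ needs $m|Q|^4+O(m|Q|^3+|Q|^4)=mt^2+O(n^{5/2})$ products.

{\em The part $F_0$.} This is the trace of a product of three
$t\times t$ matrices whose entries are fixed by~$S_m$. So any
algorithm for it is invariant. The exponent of matrix multiplication
is less than $5/2$ by \cite{CW}, so $O(t^{5/2})$ products suffice.

In every family above, the indices from $I$ run over all of $I$ with
constant coefficients. Hence all the families are $S_m$-invariant.
Their total size is at most
$$ \tfrac23m^3+\tfrac32m^2t+mt^2+O(n^{5/2}), $$
which is $\Phi(n,m)+O(n^{5/2})$ by~(\ref{f:Phi}). \eoproof

{\em Propositions \ref{pr:two} and \ref{pr:one} give the upper bounds
for $S_m$, and Section~\ref{sec:lower} gives the lower bounds
for~$A_m$. Together they prove Theorem~\ref{th:main} for both
groups.}

\begin{thebibliography}{99}

\bibitem{BILR} G.~Ballard, C.~Ikenmeyer, J.~M.~Landsberg, N.~Ryder,
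The geometry of rank decompositions of matrix multiplication II:
$3\times3$ matrices, arXiv:1801.00843.

\bibitem{BD} R.~W.~Brockett, D.~Dobkin, On the optimal evaluation of
a set of bilinear forms, Linear Algebra Appl. 19 (1978), 207--235.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen, M.~A.~Shokrollahi,
Algebraic Complexity Theory, Springer, 1997.

\bibitem{Bur14} V.~P.~Burichenko, On symmetries of the Strassen
algorithm, arXiv:1408.6273.

\bibitem{Bur15} V.~P.~Burichenko, Symmetries of matrix multiplication
algorithms.~I, arXiv:1508.01110.

\bibitem{Bur22} V.~P.~Burichenko, Non-existence of a short algorithm
for multiplication of $3\times3$ matrices with group $S_4\times S_3$,
arXiv:2211.03404.

\bibitem{CILO} L.~Chiantini, C.~Ikenmeyer, J.~M.~Landsberg,
G.~Ottaviani, The geometry of rank decompositions of matrix
multiplication I: $2\times2$ matrices, arXiv:1610.08364.

\bibitem{CW} D.~Coppersmith, S.~Winograd, Matrix multiplication via
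arithmetic progressions, J. Symbolic Comput. 9 (1990), 251--280.

\bibitem{DW} A.~Dawar, G.~Wilsenach, Symmetric arithmetic circuits,
Proc. ICALP 2020.

\bibitem{DM} J.~D.~Dixon, B.~Mortimer, Permutation Groups, Springer,
1996.

\bibitem{GM} J.~A.~Grochow, C.~Moore, Matrix multiplication
algorithms from group orbits, arXiv:1612.01527.

\bibitem{dG} H.~F.~de~Groote, On varieties of optimal algorithms for
the computation of bilinear mappings.~I, Theoret. Comput. Sci. 7
(1978), 1--24.

\bibitem{HH} P.~N.~Hoffman, J.~F.~Humphreys, Projective
Representations of the Symmetric Groups, Oxford University Press,
1992.

\bibitem{MP} J.~Moosbauer, M.~Poole, Flip graphs with symmetry and
new matrix multiplication schemes, arXiv:2502.04514.

\bibitem{Oxley} J.~Oxley, Matroid Theory, 2nd ed., Oxford University
Press, 2011.

\bibitem{Pan82} V.~Ya.~Pan, Trilinear aggregating with implicit
canceling for a new acceleration of matrix multiplication, Comput.
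Math. Appl. 8 (1982), 23--34.

\bibitem{Pan84} V.~Ya.~Pan, How to Multiply Matrices Faster, Lecture
Notes in Computer Science 179, Springer, 1984.

\bibitem{Ras} R.~Rasala, On the minimal degrees of characters of
$S_n$, J. Algebra 45 (1977), 132--181.

\bibitem{SZ} O.~Schwartz, E.~Zwecher, Towards faster feasible matrix
multiplication by trilinear aggregation, arXiv:2508.01748.

\bibitem{SB} E.~Solomonik, M.~Bl\"aser, Simultaneous matrix
multiplication by tensor contraction aggregation, arXiv:2610.26563.

\bibitem{Win} S.~Winograd, On multiplication of $2\times2$ matrices,
Linear Algebra Appl. 4 (1971), 381--388.

\bibitem{Yang} J.~Yang, Ruling out low-rank matrix multiplication
tensor decompositions with symmetries via SAT, arXiv:2402.01011.

\bibitem{Yan} M.~Yannakakis, Expressing combinatorial optimization
problems by linear programs, J. Comput. System Sci. 43 (1991),
441--466.

\end{thebibliography}

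\end{document}
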